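\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\etr}{\operatorname{etr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact law and lower bounds for the sign of the determinant
of the mean of uniform random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the probability that the mean of $N$ independent uniform
rotations in $SO(p)$, $p\ge3$, has negative determinant.
Sei et al.\ (2013) showed that it tends to $1/2$.
We prove that it equals $(1-E|S_N|^{2-p})/2$, where $S_N$ is the sum of $N$
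independent uniform unit vectors in $\R^p$.
The gap to $1/2$ lies between $\frac12N^{1-p/2}$ and $\frac12(N/e)^{1-p/2}$,
and no choice of fixed positive weights makes it smaller.
For Fisher distributions with a singular parameter matrix, the limit is $1/2$
exactly when the corank is at least three.
Under uniformity and as $N\to\infty$, the sign of the determinant of the
maximum likelihood estimate is biased in the opposite direction, $p-1$ times as
strongly.
\\
{\it Keywords: directional statistics; Fisher distribution; Kluyver's theorem;
Pearson random walk; rotation group.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we find the exact distribution of the sign of $\det\bar X$, where
$\bar X$ is the mean of $N$ independent uniform rotations, and we use it to
bound from below the speed at which the two signs become equally likely.

This sign distinguishes inference on $SO(p)$ from inference on Stiefel
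manifolds. When $\det\bar X<0$, the orthogonal matrix nearest to $\bar X$ is not
a rotation, and one singular value of $\bar X$ has to enter the likelihood
equation of the Fisher distribution with a minus sign
(\cite{prentice}, \cite{wood}, \cite{sei}).
\cite{sei} make two observations about it.
Their Remark~1 deduces from the central limit theorem that
\begin{equation}
\label{eq:sei}
P(\det\bar X<0)\to\frac12\qquad(N\to\infty)
\end{equation}
for uniform data and $p\ge3$.
Their Remark~2 shows that the maximum likelihood estimate (MLE) $\hat\Theta$ can
have negative determinant although $\det\bar X>0$, as it does for both of their
astronomical data sets. We ask how far these two statements can be sharpened.

The smallest case, $p=N=3$, can be worked out by hand.
Represent the three rotations by unit quaternions $q_j\in\R^4$.
A rotation matrix is linear in $q_jq_j^\top$, and we can diagonalize
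$\sum_jq_jq_j^\top$ by multiplying the data on both sides by rotations.
Its eigenvalues are $0$ and the eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$
of the Gram matrix $G$ of $q_1,q_2,q_3$, which add up to $3$. This gives
\[
\det(3\bar X)=(2\lambda_1-3)(3-2\lambda_2)(3-2\lambda_3),
\]
which is negative exactly when $3I-2G$ is positive definite.
Now $G$ is uniform on the set of $3\times3$ correlation matrices, and
$G\mapsto3I-2G$ maps our event onto this whole set and multiplies volume by
$8$. Hence $P(\det\bar X<0)=1/8$.

For general $p\ge3$ and $N$ we use a different argument.
Let $S_N$ be the sum of $N$ independent uniform unit vectors in $\R^p$, the
Pearson random walk. We prove that
\begin{equation}
\label{eq:main}
P(\det\bar X<0)=\frac{1-b_{p,N}}2,\qquad b_{p,N}=E|S_N|^{2-p},
\end{equation}
and that $N^{1-p/2}\le b_{p,N}\le(N/e)^{1-p/2}$.
Thus the limit in (\ref{eq:sei}) is approached from below, at the exact rate
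$N^{1-p/2}$. The gap $b_{p,N}/2$ is a lower bound for every mean with fixed
positive weights. We also decide to which Fisher distributions with singular
parameter (\ref{eq:sei}) extends; these include all Fisher distributions on the
Stiefel manifold $V_{p-1}(\R^p)$.
Finally, for uniform data and $N\to\infty$, we show that the sign reversal of
their Remark~2 has probability asymptotic to $\frac p2b_{p,N}$.

To our knowledge (\ref{eq:sei}) has not been refined before. The later studies
of the model by \cite{koyama} and \cite{adamer} concern its differential
equations and the computation of the MLE.
The closest precedents of (\ref{eq:main}) are in the plane.
\cite{kluyver} showed that $P(|S_{N-1}|<1)=1/N$ for $p=2$ and $N\ge3$; see
\cite{bernardi} for an elementary proof and an extension.
The version with unequal steps appears in the work of \cite{weyl} on mean
motion. Both identities are the case $p=2$ of Corollary~\ref{cor:exact} below.
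\citet[Example~2.3]{bsv} evaluate $P(|S_{N-1}|<1)$ for $N=3,4$ in even
dimensions and ask for an extension of Kluyver's theorem to higher dimensions.
Corollary~\ref{cor:exact} gives one kind of answer: the defect
$1-NP(|S_{N-1}|<1)$ is twice the probability of a negative determinant.
Earlier work on the moment $b_{p,N}$ itself is discussed in
Section~\ref{sec:bounds}.

After the preliminaries below, Section~\ref{sec:exact} proves an exact formula
that allows matrix weights. Section~\ref{sec:bounds} contains the bounds.
Section~\ref{sec:fisher} treats Fisher distributions and the MLE, and
Section~\ref{sec:so3} specializes the results to $SO(3)$.
Two asymptotic evaluations are left to the appendices.

\subsection{Notation and preliminary facts}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius
norm, and we put $\etr=\exp\circ\tr$ and $\sgn0=0$.
The vectors $u,v,u_1,u_2,\dots$ are uniform on the unit sphere of $\R^p$,
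$p\ge2$, and independent; $S_N=u_1+\dots+u_N$. We put
\[
\nu=\frac p2-1,\qquad\kappa_p=\frac{(p/2)^{p/2-1}}{\Gamma(p/2)},
\]
and we let $\chi(t)$ be $1$, $1/2$ or $0$ according as $t<1$, $t=1$ or $t>1$.

Let $A$ be a nonsingular $p\times p$ matrix. Computing the volume of
$\{x:|Ax|\le1\}$ in polar coordinates gives $E|Av|^{-p}=1/|\det A|$, that is,
\begin{equation}
\label{eq:degree}
\sgn\det A=E\left[\frac{\det A}{|Av|^p}\right].
\end{equation}
This is Kronecker's integral for the degree of the map $v\mapsto Av/|Av|$.

For $y\in\R^p$ and $s>0$, Newton's theorem on spherical shells reads
\begin{equation}
\label{eq:newton}
E|y+su|^{2-p}=\max(|y|,s)^{2-p}.
\end{equation}
If $|y|\ne s$, then $\bigl|s^2-|y|^2\bigr|\,E|y+su|^{-p}$ has the same value,
because the Poisson kernel integrates to one.
Since $2s\ip{y+su}u=|y+su|^2+s^2-|y|^2$, we obtain Gauss's law in the form
\begin{equation}
\label{eq:gauss}
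E\left[\frac{\ip{y+su}u}{|y+su|^p}\right]=s^{1-p}\chi(|y|/s),\qquad
E\left[\frac{|\ip{y+su}u|}{|y+su|^p}\right]\le s^{1-p}.
\end{equation}

The Fisher distribution on $SO(p)$ with parameter $\Theta\in\R^{p\times p}$ has
density $\etr(\Theta^\top X)/c(\Theta)$ with respect to the uniform
distribution. Every real $p\times p$ matrix can be written as
\begin{equation}
\label{eq:svd}
Q\diag(g_1,\dots,g_p)R,\qquad Q,R\in SO(p),\quad
g_1\ge\dots\ge g_{p-1}\ge|g_p|.
\end{equation}
This is the sign-preserving singular value decomposition of \cite{sei}, except
that we attach the sign to the smallest singular value.

\section{Sign of the determinant of a sum of rotations}
\label{sec:exact}

In this section we evaluate the expected sign of $\det\sum_jX_jT_j$.
Formula (\ref{eq:degree}) replaces the sign by the determinant itself, divided
by a function of one column. Given that column, the determinant is averaged by
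the following lemma.

\begin{lemma}
\label{lem:minors}
Let $y\in\R^p$, $C,H\in\R^{p\times(p-1)}$ and $M\in\R^{(p-1)\times(p-1)}$ be
fixed, and let $R$ be uniform on $SO(p-1)$. Then
\[
E\det(y,\,C+HRM)=\det(y,C)+\det(y,H)\det M.
\]
\end{lemma}

\begin{proof}
Expand the determinant by linearity in its last $p-1$ columns.
By the Laplace and Cauchy--Binet formulas, a term that takes $l$ columns from
$HRM$ is a linear combination of $l\times l$ minors of $R$.
If $0<l<p-1$, such a minor has mean zero. Indeed, negating one row of $R$ inside
the minor and one row outside it preserves the law of $R$ and negates the minor.
The terms with $l=0$ and $l=p-1$ are the two displayed.
\end{proof}

\begin{theorem}
\label{thm:exact}
Let $p\ge2$, let $T_1,\dots,T_N$ be fixed nonzero real $p\times p$ matrices, and
let $X_1,\dots,X_N$ be independent and uniform on $SO(p)$.
Put $s_j=|T_jv|$. Then
\begin{equation}
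\label{eq:exact}
E\Bigl[\sgn\det\sum_{j=1}^NX_jT_j\Bigr]
=\sum_{j=1}^N\det T_j\;
E\Bigl[s_j^{-p}\,\chi\Bigl(\frac1{s_j}\Bigl|\sum_{i\ne j}s_iu_i\Bigr|\Bigr)\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
Let $A=\sum_jX_jT_j$ and take $v$ independent of $A$.
Almost surely all $s_j$ are positive. Also $Av\ne0$ almost surely, because
$X_1T_1v$ is uniform on a sphere given $v,X_2,\dots,X_N$.
By (\ref{eq:degree}) the random variable $\det A/|Av|^p$ has absolute mean at
most one, and its mean is $E[\sgn\det A]$.
By Fubini's theorem we may fix $v$ such that all $s_j>0$ and $\det A/|Av|^p$ is
integrable, and average over $v$ at the end.

Choose $V,Q_j\in SO(p)$ with first columns $v$ and $T_jv/s_j$, respectively.
Then
\[
Q_j^\top T_jV=\begin{pmatrix}s_j&w_j^\top\\0&M_j\end{pmatrix},\qquad
\det M_j=\frac{\det T_j}{s_j},
\]
for some $w_j$ and $M_j$. The matrices $X_jQ_j$ are independent and uniform.
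Hence we can write $X_jQ_j=(u_j,H_jR_j)$, where $H_j$ is a measurable function
of $u_j$ with $(u_j,H_j)\in SO(p)$, each $R_j$ is uniform on $SO(p-1)$, and all
$u_j$ and $R_j$ are independent. With $y=Av=\sum_js_ju_j$ we have
\[
AV=\Bigl(y,\ \sum_ju_jw_j^\top+\sum_jH_jR_jM_j\Bigr).
\]
Apply Lemma~\ref{lem:minors} to $R_N,\dots,R_1$ in turn.
Since $\det(y,H_j)=\ip y{u_j}$, we get
\begin{equation}
\label{eq:conditional}
E[\det A\mid u_1,\dots,u_N]=J+\sum_j\frac{\det T_j}{s_j}\ip y{u_j},\qquad
J=\det\Bigl(y,\sum_ju_jw_j^\top\Bigr).
\end{equation}
Divide by $|y|^p$. Each $\ip y{u_j}/|y|^p$ is integrable by (\ref{eq:gauss}),
so $J/|y|^p$ is integrable too. Applying one fixed reflection to all the $u_j$
preserves their joint law and $|y|$, and negates $J$.
Therefore $E[J/|y|^p]=0$.
In the $j$-th remaining term we integrate over $u_j$ first and use
(\ref{eq:gauss}). This gives (\ref{eq:exact}).
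\end{proof}

\begin{corollary}
\label{cor:exact}
Let $p\ge2$ and let $X_1,\dots,X_N$ be independent and uniform on $SO(p)$.
Then (\ref{eq:main}) holds for every $N\ge1$.
For $N\ge3$ and fixed $a_1,\dots,a_N>0$,
\begin{equation}
\label{eq:weighted}
1-2P\Bigl(\det\sum_ja_jX_j<0\Bigr)
=\sum_jP\Bigl(\Bigl|\sum_{i\ne j}a_iu_i\Bigr|<a_j\Bigr).
\end{equation}
In particular $b_{p,N}=NP(|S_{N-1}|<1)$ for $N\ge3$.
For $N\le2$ the left-hand side of (\ref{eq:weighted}) equals $1$.
\end{corollary}

\begin{proof}
The function $\det\sum_ja_jX_j$ is real analytic on the connected manifold
$SO(p)^N$ and is positive at $(I,\dots,I)$. So it vanishes with probability
zero, and the left-hand side of (\ref{eq:weighted}) is its expected sign.
Take $T_j=a_jI$ in Theorem~\ref{thm:exact}.
For $N\ge3$ the law of $|\sum_{i\ne j}a_iu_i|$ has no atoms, and we obtain
(\ref{eq:weighted}). For $N\le2$ we use $\chi(0)=1$ and $\chi(t)+\chi(1/t)=1$.
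If all $T_j=I$, then $s_j=1$ and $w_j=0$, so (\ref{eq:conditional}) becomes
$E[\det A\mid u_1,\dots,u_N]=|S_N|^2$.
Dividing by $|S_N|^p$ and taking expectations gives (\ref{eq:main}).
\end{proof}

\begin{remark}
A linear combination of plane rotations is a multiple of a rotation, so its
determinant is never negative. For $p=2$ the right-hand side of
(\ref{eq:weighted}) is therefore $1$. This recovers the identities of Kluyver
and Weyl.
\end{remark}

\section{Lower and upper bounds for the bias}
\label{sec:bounds}

From now on $p\ge3$. We call $b_{p,N}$ the bias of the sign. We first show that
weighting the observations cannot reduce it, and then we determine its size.

\subsection{The lower bound for arbitrary weights}

\begin{theorem}
\label{thm:weights}
Let $p\ge3$ and let $X_1,\dots,X_N$ be independent and uniform on $SO(p)$.
For all fixed $a_1,\dots,a_N>0$,
\[
\frac12-P\Bigl(\det\sum_ja_jX_j<0\Bigr)\ge\frac{b_{p,N}}2,
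\]
with equality when the weights are equal.
\end{theorem}

The terms on the right of (\ref{eq:weighted}) turn out to be the partial
derivatives of a concave function. We find its Hessian by differentiating
spherical means with the divergence theorem, a device that \cite{baernstein}
used to prove Schur convexity in the variables $a_j^2$. Here the suitable
variables are $a_j^{2-p}$.

\begin{lemma}
\label{lem:concave}
Put $x_j=a_j^{2-p}$ and $Y=\sum_ja_ju_j$. Then $F(x)=E|Y|^{2-p}$ is a concave
function of $x\in(0,\infty)^N$.
\end{lemma}

\begin{proof}
For $\epsilon>0$ let $\Psi(y)=(\epsilon+|y|^2)^{-\nu}$. Then
$\Delta\Psi(y)=-2\nu p\epsilon(\epsilon+|y|^2)^{-\nu-2}<0$.
By monotone convergence it suffices to show that $F_\epsilon=E\Psi(Y)$ is
concave in $x$. Put
\[
D_j=a_j^{p-1}\frac\partial{\partial a_j}=(2-p)\frac\partial{\partial x_j},
\qquad Y_j=Y-a_ju_j.
\]
Let $\omega$ be the area of the unit sphere. For smooth $f$ the divergence
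theorem gives
\begin{equation}
\label{eq:div}
a^{p-1}E[f(y+au)u]=\frac1\omega\int_{|z|<a}\nabla f(y+z)\,dz.
\end{equation}
Hence
\[
D_jF_\epsilon=a_j^{p-1}E\ip{u_j}{\nabla\Psi(Y)}
=\frac1\omega E\int_{|z|<a_j}\Delta\Psi(Y_j+z)\,dz.
\]
Differentiating with respect to the radius, we get
$D_j^2F_\epsilon=a_j^{2p-2}E\Delta\Psi(Y)$.
For $k\ne j$ we differentiate the integrand and use (\ref{eq:div}) with
$f=\Delta\Psi$:
\[
D_kD_jF_\epsilon
=\frac{a_k^{p-1}}\omega E\int_{|z|<a_j}\ip{u_k}{\nabla\Delta\Psi(Y_j+z)}\,dz
=(a_ja_k)^{p-1}E[\ip{u_j}{u_k}\Delta\Psi(Y)].
\]
Thus, for all real $t_1,\dots,t_N$,
\[
\sum_{j,k}t_jt_kD_jD_kF_\epsilon
=E\Bigl[\Bigl|\sum_jt_ja_j^{p-1}u_j\Bigr|^2\Delta\Psi(Y)\Bigr]\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
By Corollary~\ref{cor:exact} we may assume $N\ge3$.
By (\ref{eq:newton}) we have $F(x)=E\min(x_j,|Y_j|^{2-p})$ for each $j$.
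Since $|Y_j|$ has no atoms, $\partial F/\partial x_j=P(|Y_j|<a_j)$.
A concave function whose partial derivatives all exist is differentiable, and it
lies below its tangent planes. Also $F$ is homogeneous of degree one, so
$F=\sum_jx_j\,\partial F/\partial x_j$. Therefore
\[
b_{p,N}=F(1,\dots,1)\le F(x)+\sum_j(1-x_j)\frac{\partial F}{\partial x_j}(x)
=\sum_jP(|Y_j|<a_j).
\]
Now apply (\ref{eq:weighted}). The case of equal weights is (\ref{eq:main}).
\end{proof}

\subsection{The size of the bias}

\begin{theorem}
\label{thm:size}
Let $p\ge3$, $N\ge2$ and $\rho_N=N^{N-2}/(N-1)^{N-1}$.
\begin{enumerate}
\item The bias $b_{p,N}$ is strictly decreasing in $N$, and
\[
N^{-\nu}\le b_{p,N}\le\rho_N^{\,\nu}<(e/N)^\nu.
\]
\item For fixed $p$, $N^\nu b_{p,N}\to\kappa_p$ as $N\to\infty$.
\item For fixed $N$, $b_{p,N}^{1/\nu}\to\rho_N$ as $p\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By (\ref{eq:newton}), $b_{p,N+1}=E\min(1,|S_N|^{2-p})$. This is less than
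$b_{p,N}$ because $P(|S_N|<1)>0$.
The lower bound is Jensen's inequality together with $E|S_N|^2=N$.

For the upper bound we remove one step of the walk at a time.
Let $h\ge0$, $z>0$ and $y\in\R^p$, and let $\lambda_1\ge\lambda_2\ge0$ be the
eigenvalues of
\[
\begin{pmatrix}h^2+|y|^2&h\\h&1\end{pmatrix}.
\]
Their sum is $h^2+|y|^2+1$ and their product is $|y|^2$. Hence
\[
h^2+|y+u|^2=\bigl|\lambda_1^{-1/2}y+\lambda_1^{1/2}u\bigr|^2,\qquad
|\lambda_1^{-1/2}y|=\lambda_2^{1/2}\le\lambda_1^{1/2}.
\]
We apply (\ref{eq:newton}) and then bound $\lambda_1$ from below by the Rayleigh
quotient at $(1,z)^\top$:
\[
E\bigl(h^2+|y+u|^2\bigr)^{-\nu}=\lambda_1^{-\nu}
\le(1+z^2)^\nu\bigl((h+z)^2+|y|^2\bigr)^{-\nu}.
\]
Use this with $(h,y)=(0,S_{N-1}),(z,S_{N-2}),\dots,((N-1)z,0)$. The result is
\[
b_{p,N}\le\left(\frac{(1+z^2)^N}{N^2z^2}\right)^\nu,
\]
and $z^2=1/(N-1)$ gives $\rho_N^\nu$.
Finally $N\rho_N=(1+1/(N-1))^{N-1}<e$.

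2. Apply Lemma~\ref{lem:ball} of Appendix~\ref{app:ball} to
$b_{p,N}=NP(|S_{N-1}|<1)$.

3. The lower bound that matches part 1 is proved in Appendix~\ref{app:dim}.
\end{proof}

\begin{remark}
For $p=3$ and $p=4$, the number $N^\nu b_{p,N}$ is the normalized volume of a
diagonal section of the cube and of the polydisc, respectively. The Jensen bound
is familiar in that setting, and the slicing theorems of \cite{ball} and
\cite{op} give $b_{p,N}\le(2/N)^\nu$, which is better than our upper bound for
$N\ge3$. By part~3, that inequality fails for each $N\ge3$ once $p$ is large.
For $p\ge5$ the sharp Khinchin inequalities of \cite{cst} reach exponents down
to $4-p$, and so do not cover $2-p$.
\end{remark}

\section{Fisher distributions on $SO(p)$}
\label{sec:fisher}

We now consider two questions on the Fisher model: whether (\ref{eq:sei})
survives for non-uniform data, and how the sign behaves for the MLE.

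\subsection{The case of a singular parameter matrix}

The Fisher distributions on $V_{p-1}(\R^p)$ are those on $SO(p)$ for which the
last column of $\Theta$ vanishes (\cite{sei}, Section~2).
We treat all singular $\Theta$. Put $r=\rank\Theta$ and $m=p-r\ge1$.
Multiplying the data by fixed rotations does not change $\det\bar X$, so by
(\ref{eq:svd}) we may assume
\[
\Theta=\diag(\phi_1,\dots,\phi_r,0,\dots,0),\qquad\phi_i>0.
\]
Let $K$ be the upper left $r\times r$ block of $X=(x_{ij})$, and let $L$ be the
lower right $m\times m$ block.

\begin{lemma}
\label{lem:positive}
Under this Fisher distribution $E[X]$ is diagonal, $E[x_{ii}]>0$ for $i\le r$,
and $E[\det L]>0$.
\end{lemma}

\begin{proof}
Conjugation by a diagonal matrix of signs preserves the law of $X$, so $E[X]$ is
diagonal. If $r=0$ then $\det L=1$. Let $r\ge1$, and write $E_0$ for the uniform
expectation. For $H\in O(r)$ the block matrix $\diag(H,\det H,I_{m-1})$ is a
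rotation, so $K$ and $HK$ have the same law under $E_0$.
Averaging over diagonal $H$ gives, for $i\le r$,
\[
c(\Theta)E[x_{ii}]
=E_0\Bigl[x_{ii}\sinh(\phi_ix_{ii})
\prod_{k\le r,\,k\ne i}\cosh(\phi_kx_{kk})\Bigr]>0.
\]
Next, $\det L=\det K$ by Jacobi's identity for complementary minors.
Let $H$ be uniform on $O(r)$ and independent of $K$, and let $D$ be the diagonal
matrix of the singular values of $K\diag(\phi_1,\dots,\phi_r)$.
These are almost surely positive. We replace $K$ by $HK$ and absorb the singular
vectors into $H$:
\[
c(\Theta)E[\det K]=E_0\bigl[|\det K|\det H\,\etr(HD)\bigr]
=E_0\Bigl[|\det K|\sum_{k\ge0}\frac{\tr(\Pi_kD^{\otimes k})}{k!}\Bigr],
\]
where $\Pi_k=E[(\det H)H^{\otimes k}]$.
By the invariance of Haar measure $\Pi_k$ is symmetric and idempotent, so every
term is nonnegative. The term $k=r$ is positive, because $\Pi_r$ fixes the
alternating tensor.
\end{proof}

\begin{theorem}
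\label{thm:fisher}
Let $p\ge3$, and let $X_1,\dots,X_N$ be independent with the Fisher distribution
whose parameter $\Theta$ is fixed and has corank $m\ge1$.
\begin{enumerate}
\item If $m\ge2$, then as $N\to\infty$
\[
\frac12-P(\det\bar X<0)\sim\frac{\gamma\kappa_m}2N^{1-m/2},\qquad
\gamma=\frac{E[\det L]}{(E\|L\|^2/m)^{m/2}}>0.
\]
\item If $m=1$, then $P(\det\bar X<0)\to0$ exponentially fast.
\end{enumerate}
In particular, for singular $\Theta$, (\ref{eq:sei}) holds if and only if
$m\ge3$.
\end{theorem}

\begin{proof}
If $m=1$, then $\det E[X]>0$ by Lemma~\ref{lem:positive}, and part~2 follows
from Hoeffding's inequality.

Let $m\ge2$. Write $X_j=(U_j,V_j)$, where $U_j$ has $r$ columns, and let $L_j$
be the lower block of $V_j$. The density depends only on $U_j$. So we may
replace $X_j$ by $(U_j,V_jR_j)$, where the $R_j$ are uniform on $SO(m)$ and
independent of each other and of the data.
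The law of $X$ is also invariant under left multiplication by
$\diag(I_r,R)$ with $R\in SO(m)$. Hence $E[LL^\top]=\tau I_m$ with
$\tau=E\|L\|^2/m>0$.

Let $\Omega_N$ be the event that the sample means of $U_j$, $\det L_j$ and
$L_jL_j^\top$ are within $N^{-1/3}$ of their expectations.
By Hoeffding's inequality $1-P(\Omega_N)$ decays faster than any power of $N$.
We work on $\Omega_N$ with $N$ large.
By Lemma~\ref{lem:positive}, $E[U_1]$ followed by $W_0=(0,I_m)^\top$ is a
diagonal matrix with positive entries. Gram--Schmidt orthonormalization of
$(\bar U,W_0)$ therefore produces a $p\times m$ matrix $W$ with
\[
W^\top W=I_m,\quad W^\top\bar U=0,\quad\det(\bar U,W)>0,\quad
W=W_0+O(N^{-1/3}).
\]
For every $p\times m$ matrix $V$ we have
$\det(\bar U,V)=\det(\bar U,W)\det(W^\top V)$. It follows that
\[
\sgn\det\bar X=\sgn\det\sum_jR_j^\top T_j,\qquad
T_j=V_j^\top W=L_j^\top+O(N^{-1/3}).
\]
The $T_j$ have operator norm at most one. Uniformly on $\Omega_N$, in $j$ and in
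unit vectors $v\in\R^m$,
\[
\sum_{i\ne j}|T_iv|^2=N(\tau+o(1)),\qquad
\sum_j\det T_j=N(E[\det L]+o(1)).
\]
Condition on all $(U_j,V_j)$ and apply Theorem~\ref{thm:exact} in dimension $m$,
omitting any $T_j$ that vanish. By Lemma~\ref{lem:ball}, each expectation on the
right of (\ref{eq:exact}) equals $\kappa_m(N\tau)^{-m/2}(1+o(1))$, uniformly.
Since $|\det T_j|\le1$, the conditional expectation of $\sgn\det\bar X$ is
\[
\kappa_m\tau^{-m/2}N^{1-m/2}\bigl(E[\det L]+o(1)\bigr).
\]
Finally $P(\det\bar X=0)=0$ by absolute continuity, and $E[\det L]>0$ by
Lemma~\ref{lem:positive}. This proves part~1.
\end{proof}

\subsection{The case of the maximum likelihood estimate}

Let $\hat\Theta$ be the MLE in the full Fisher model on $SO(p)$.
Events involving $\hat\Theta$ are understood to include its existence.

\begin{theorem}
\label{thm:mle}
Let $p\ge3$ be fixed and let $X_1,\dots,X_N$ be independent and uniform on
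$SO(p)$. As $N\to\infty$,
\[
P(\det\bar X>0>\det\hat\Theta)\sim\frac p2\,b_{p,N},\qquad
P(\det\hat\Theta<0)-\frac12\sim\frac{p-1}2\,b_{p,N}.
\]
\end{theorem}

The proof uses three facts from \cite{sei}.
The entries of a uniform rotation have mean zero and variance $1/p$ and are
uncorrelated (Section~1.1). The group $SO(p)$ lies in no affine hyperplane of
$\R^{p\times p}$ (proof of Lemma~1). If $\bar X$ has the form (\ref{eq:svd}) and
$\phi\in\R^p$ solves
\begin{equation}
\label{eq:likelihood}
g_i=\frac\partial{\partial\phi_i}\log c(\diag\phi),\qquad i=1,\dots,p,
\end{equation}
then $\hat\Theta=Q\diag(\phi)R$ (Lemma~2).

We also need a local limit theorem for $Z=\sqrt{pN}\,\bar X$.
A smooth measure on a compact connected real analytic submanifold that lies in
no affine hyperplane has Fourier transform $O(|\xi|^{-a})$ for some $a>0$
(\cite{stein}, Chapter~VIII, Section~3.2). So some power of the characteristic
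function of $X_1$ is integrable. For a bounded random vector with this property
and nonsingular covariance, the standardized sum has a density for large $N$,
which converges to the normal density uniformly with any polynomial weight
(\cite{br}, Theorem~19.2). Thus, if $q_N$ is the density of $Z$ and $q$ is the
standard normal density on $\R^{p\times p}$,
\begin{equation}
\label{eq:llt}
\sup_Z\,(1+\|Z\|^k)\,|q_N(Z)-q(Z)|\to0\qquad\text{for every }k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
We first describe the sign of $\det\hat\Theta$ for small $\bar X$.
The map $\phi\mapsto g$ in (\ref{eq:likelihood}) is analytic, fixes the origin
and has Jacobian matrix $I/p$ there. It commutes with changing the signs of any
two coordinates, and so does its local analytic inverse. A monomial is invariant
under these sign changes only if its exponents all have the same parity.
Applying this to $\phi_ig_i$, we can write
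\begin{equation}
\label{eq:parity}
g_i=\tilde\alpha_i(\phi)\phi_i+\tilde\beta_i(\phi)\prod_{j\ne i}\phi_j,\qquad
\phi_i=\alpha_i(g)g_i-\beta_i(g)\prod_{j\ne i}g_j,
\end{equation}
where the coefficients are convergent power series in the squares of the
coordinates, $\tilde\alpha_i(0)=1/p$ and $\alpha_i(0)=p$.

The constant $\tilde\beta_i(0)$ is the joint cumulant of $x_{11},\dots,x_{pp}$.
Products over nonempty proper subsets of these variables have mean zero, so the
cumulant equals $E[x_{11}\cdots x_{pp}]$. Multiplying $X$ by signed permutation
matrices of determinant one shows that all $p!$ terms in the expansion of
$\det X=1$ have this same mean. Hence $\tilde\beta_i(0)=1/p!$.
Now put $\phi_p=0$ in (\ref{eq:parity}) and let the other $\phi_i$ tend to zero.
We find that $h=\beta_p/\alpha_p$ satisfies
\[
h(0)=\lim\frac{g_p}{g_1\cdots g_{p-1}}=\frac{p^{p-1}}{p!}.
\]
Let $g$ be ordered as in (\ref{eq:svd}), with $g_p\ne0$. For $i<p$ we have
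$|\prod_{j\ne i}g_j|\le g_i|g|^{p-2}$, so $\phi_i>0$ when $|g|$ is small.
Hence there is $\delta>0$ such that, almost surely on $\{\|\bar X\|<\delta\}$,
the MLE exists, $h(g)>0$, and
\begin{equation}
\label{eq:criterion}
\det\hat\Theta<0\iff g_p<h(g)\,g_1\cdots g_{p-1}.
\end{equation}
For every fixed $\delta$, the probability that $\|\bar X\|\ge\delta$ is
exponentially small in $N$.

Let $z_1,\dots,z_p$ be the singular values of $Z$ in the sense of
(\ref{eq:svd}), and put
\[
B_\epsilon=\{Z:0<z_p<\epsilon z_1\cdots z_{p-1}\},\qquad
\epsilon_N=h(0)(pN)^{-\nu}=\frac{p^{p/2}}{p!}N^{-\nu}.
\]
Given $0<\eta<1$, decrease $\delta$ so that $|h(g)/h(0)-1|<\eta$ for
$|g|<\delta$. By (\ref{eq:criterion}), up to exponentially small errors,
$P(\det\bar X>0>\det\hat\Theta)$ lies between the two probabilities
$P(Z\in B_{(1\pm\eta)\epsilon_N})$.

The image of Lebesgue measure under $Z\mapsto z$ has density proportional to
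$\prod_{i<j}(z_i^2-z_j^2)$ on $\{z_1>\dots>z_{p-1}>|z_p|\}$.
Integrating over $z_p$ first, we see that
$\int_{B_\epsilon}(1+\|Z\|^k)^{-1}dZ=O(\epsilon)$ when $k$ is large.
By (\ref{eq:llt}) we may therefore replace $q_N$ by $q$, with an error
$o(\epsilon_N)$. By dominated convergence,
\[
\lim_{\epsilon\to0}\frac1\epsilon\int_{B_\epsilon}q(Z)\,dZ
=\frac{\Lambda(p-1,3)}{2\Lambda(p,0)},
\]
where
\begin{align*}
\Lambda(n,a)&=\int_{z_1>\dots>z_n>0}e^{-|z|^2/2}
\prod_iz_i^a\prod_{i<j}(z_i^2-z_j^2)\,dz\\
&=2^{n(n+a)/2-n}\pi^{-n/2}
\prod_{i=1}^n\Gamma\Bigl(\frac i2\Bigr)\Gamma\Bigl(\frac{a+i}2\Bigr).
\end{align*}
The last expression comes from the normalizing constant of the Wishart
eigenvalue density (\cite{muirhead}, Corollary~3.2.19).
By the duplication formula,
\[
\frac{\Lambda(p-1,3)}{2\Lambda(p,0)}
=\frac{2^{p/2}\,\Gamma(\frac{p+1}2)\Gamma(\frac p2+1)}{\sqrt\pi\,\Gamma(\frac p2)}
=\frac{2^{-p/2}\,p!}{\Gamma(p/2)}.
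\]
Multiplying by $\epsilon_N$ gives $\frac p2\kappa_pN^{-\nu}$.
Since $\eta$ is arbitrary, Theorem~\ref{thm:size} yields the first assertion.
By (\ref{eq:criterion}), again up to an exponentially small error,
\[
P(\det\hat\Theta<0)=P(\det\bar X<0)+P(\det\bar X>0>\det\hat\Theta).
\]
The second assertion now follows from (\ref{eq:main}).
\end{proof}

\section{Application to $SO(3)$}
\label{sec:so3}

For $p=3$ the formulas are elementary. One coordinate of $S_N$ is a sum of $N$
independent uniform variables on $[-1,1]$. Given $|S_N|$, it is also uniform on
$[-|S_N|,|S_N|]$, so its density at the origin is $b_{3,N}/2$.
By Fourier inversion and the classical formula for this density, uniform data
satisfy
\begin{align*}
P(\det\bar X<0)&=\frac12-\frac1\pi\int_0^\infty\Bigl(\frac{\sin t}t\Bigr)^Ndt\\
&=\frac12-\frac1{2^N(N-1)!}\sum_{0\le k<N/2}(-1)^k\binom Nk(N-2k)^{N-1}.
\end{align*}
Table~\ref{table:so3} lists the first values. The entry for $N=3$ agrees with the
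quaternion calculation in Section~\ref{sec:intro}.

\begin{table}[htbp]
\caption{Probability of a negative determinant for uniform data on $SO(3)$.}
\label{table:so3}
\begin{center}
\begin{tabular}{c|cccccc}
$N$&$2$&$3$&$4$&$5$&$6$&$7$\\
\hline
$P(\det\bar X<0)$&$0$&$1/8$&$1/6$&$77/384$&$9/40$&$5633/23040$
\end{tabular}
\end{center}
\end{table}

The convergence is slow. By Theorems~\ref{thm:weights} and~\ref{thm:size}, no
positively weighted mean of fewer than $2500$ uniform rotations has a negative
determinant with probability as high as $0.49$.
At $N=85$, the size of the comet sample of \cite{sei}, the first-order
approximations with $\kappa_3=\sqrt{6/\pi}$ are $0.425$ for $P(\det\bar X<0)$
and $0.650$ for $P(\det\hat\Theta<0)$ under uniformity.

Among the Fisher distributions on $V_2(\R^3)$, only the uniform one satisfies
(\ref{eq:sei}), by Theorem~\ref{thm:fisher}. For $\Theta=\diag(\phi,0,0)$ with
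$\phi>0$ we have $\det L=x_{11}$ and $\|L\|^2=1+x_{11}^2$, and $x_{11}$ has
density proportional to $e^{\phi x}$ on $[-1,1]$. Hence
\[
\lim_{N\to\infty}P(\det\bar X<0)=\frac12-\frac{g}{2(1-g/\phi)},\qquad
g=\coth\phi-\frac1\phi.
\]

\appendix

\section{Small ball probabilities for unequal steps}
\label{app:ball}

\begin{lemma}
\label{lem:ball}
Let $m\ge2$ and let $u_1,u_2,\dots$ be independent uniform unit vectors in
$\R^m$. Let $s_1,\dots,s_n\in[0,1]$, $\sigma^2=\sum_is_i^2$ and $0<t\le1$. Then
\[
P\Bigl(\Bigl|\sum_is_iu_i\Bigr|<t\Bigr)=\kappa_m(t/\sigma)^m(1+o(1))
\qquad(\sigma\to\infty),
\]
uniformly in $n$, the $s_i$ and $t$. The sum has a density if $\sigma^2\ge4m$.
\end{lemma}

\begin{proof}
The characteristic function of $u_1$ is $f(|\xi|)$, where $f$ is a normalized
Bessel function. We have $f(x)=1-x^2/(2m)+O(x^4)$ at zero, $|f(x)|<1$ for $x>0$,
and $f(x)=O(x^{-1/2})$ at infinity. Hence $|f(x)|\le(1+ax^2)^{-1/4}$ for some
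$a>0$. For $0\le s\le1$, Bernoulli's inequality gives
$1+as^2x^2\ge(1+ax^2)^{s^2}$. If $\sigma^2\ge4m$, the characteristic function of
$\sigma^{-1}\sum_is_iu_i$ therefore satisfies
\[
\prod_i\bigl|f(s_i|\xi|/\sigma)\bigr|
\le\Bigl(1+\frac{a|\xi|^2}{\sigma^2}\Bigr)^{-\sigma^2/4}
\le\Bigl(1+\frac{a|\xi|^2}{4m}\Bigr)^{-m}.
\]
The right-hand side is integrable on $\R^m$. Along any sequence of weights with
$\sigma\to\infty$, the characteristic function tends pointwise to
$e^{-|\xi|^2/(2m)}$. By Fourier inversion and dominated convergence, the
densities tend uniformly to the density of $N(0,I_m/m)$, whose value at the
origin is $(m/2\pi)^{m/2}$. Multiplying by the volume
$\pi^{m/2}(t/\sigma)^m/\Gamma(m/2+1)$ of the ball of radius $t/\sigma$ gives the
result.
\end{proof}

\section{Asymptotic evaluation of $b_{p,N}$ for large $p$}
\label{app:dim}

We show that $\liminf_{p\to\infty}b_{p,N}^{1/\nu}\ge\rho_N$.
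Since $b_{p,2}=\rho_2=1$, let $N\ge3$, $n=N-1$ and $p\ge N$.
The Gram matrix $G$ of $u_1,\dots,u_n$ has density
$C_{p,n}(\det G)^{(p-N)/2}$ on the set of positive definite matrices with unit
diagonal (\cite{muirhead}, Theorem~5.1.3). This set lies in
$[-1,1]^{n(n-1)/2}$, and $\det G\le1$ on it. Hence $C_{p,n}\ge2^{-n(n-1)/2}$.

We have $|S_n|^2=\sum_{i,j}G_{ij}$. Consider the matrix whose off-diagonal
entries all equal $-1/n$. Its entries add up to $1$, and its eigenvalues are
$1/n$ and $1+1/n$, the latter $n-1$ times. So it is positive definite with
determinant $\rho_N$. Decreasing its off-diagonal entries slightly, we see that
for $0<\rho<\rho_N$ the open set of correlation matrices with
\[
\sum_{i,j}G_{ij}<1,\qquad\det G>\rho
\]
is nonempty. Let $w>0$ be its volume, which does not depend on $p$.
By Corollary~\ref{cor:exact},
\[
b_{p,N}=NP(|S_n|<1)\ge N2^{-n(n-1)/2}\,w\,\rho^{(p-N)/2}.
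\]
Taking $\nu$-th roots, and letting $p\to\infty$ and then $\rho\to\rho_N$,
completes the proof.

\end{document}
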